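# Fault Diagnosis of Discrete-Event Systems under Random Loss of Observations with Unknown Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fault diagnosis of a finite automaton whose sensors lose observations independently, each at a constant but unknown rate. The plant has no unobservable cycles and no probabilistic model, and its behavior does not depend on the losses. A single diagnoser must detect every fault almost surely and meet a prescribed false-alarm level for all admissible rates. When the rates are only known to be below one, we give a necessary and sufficient combinatorial condition. It is strictly weaker than output-fair diagnosability, and testing it is coNP-complete. When each rate has a given upper bound below one, the problem is polynomial if only one event is unreliable or if every cycle contains a reliable event. Our main result is that, with such bounds, the general problem is undecidable, already for five observable events.

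## I. Introduction

A discrete-event system (DES) is diagnosable if its faults can be inferred from the events that its sensors report [1]. Real sensors miss events. Robust diagnosability accounts for this by considering all patterns of intermittent loss [2], [3], permanent loss [4], or a known number of consecutive losses [5].

Dong, Gao, Yin and Li [6] pointed out that a designer often knows only that a sensor will not fail for good. They expressed this by *output fairness* and characterized the resulting OF-diagnosability. The approach was extended to sensor constraints in linear temporal logic in [7]. Fairness needs no numerical data. However, it accepts a normal explanation even if that explanation requires exactly every second report to be lost.

Stochastic diagnosis can reject such explanations [8], [9], and the asymptotic problem is polynomial for hidden Markov chains [10], [11]. These results require the probabilities of both the plant and the sensors. Uncertainty among finitely many stochastic models is treated in [12], and labelled Markov decision processes under memoryless strategies are compared in [13].

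We consider a logical plant, as in [6], observed by randomly failing sensors with unknown loss rates. To our knowledge, diagnosability has not been characterized in this setting. We obtain the following results.

1. If the rates are arbitrary numbers below one, diagnosability is equivalent to the absence of a *masked pair* of states (Theorem 1). This property is coNP-complete (Theorem 2).
2. If upper bounds on the rates are given, a quadratic test is exact when there is one unreliable event or a reliable event on every cycle (Theorem 3). The test can fail with two unreliable events (Example 3).
3. With given upper bounds, diagnosability is undecidable for plants with five observable events (Theorem 4).

The proofs use twin plants [14], the separation of convex sets of laws [15], and analytic treatment of the deletion channel, familiar from trace reconstruction [16], [17]. The reduction starts from a theorem of Slofstra [18], in a hypergraph form due to Fritz [19]. Its new ingredient is that a difference between two loss-rate vectors turns forbidden words of the plant into non-commutative polynomial equations.

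## II. Preliminary

### A. System Model

The plant is a live deterministic finite automaton $G=(Q,\Sigma,f,q_0)$. Its events are partitioned into reliable, unreliable and unobservable ones:
$$\Sigma=\Sigma_r\,\dot\cup\,\Sigma_{ur}\,\dot\cup\,\Sigma_{uo}.$$
Let $\Delta=\Sigma_r\cup\Sigma_{ur}$, and let $P$ be the natural projection onto $\Delta$. Throughout, no cycle consists of unobservable events only.

A string is *faulty* if it contains an event of $\Sigma_F\subseteq\Sigma$, and *normal* otherwise. By doubling the state set, we assume that each state records whether a fault has occurred.

We write $\mathsf{Pre}(X)$ for the set of finite prefixes of words in $X$. For $B\subseteq\Delta$, the set ${\downarrow_B}X$ consists of the words obtained from words of $X$ by deleting any number of occurrences of letters in $B$. If $X\subseteq\Delta^\omega$, only infinite results are kept. For compact $X\subseteq\Delta^\omega$, the set of probability measures on $X$ is $\mathcal P(X)$.

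### B. Random Loss of Observations

A *rate vector* is $\rho\in[0,1)^\Delta$ with $\rho_\sigma=0$ on $\Sigma_r$. The plant string is fixed, and each occurrence of $\sigma\in\Delta$ is lost independently with probability $\rho_\sigma$. For $x\in\Delta^\omega$, the output is almost surely infinite, and its law is denoted by $W_\rho x$. For a measure $\mu$, put $W_\rho\mu=\int W_\rho x\,d\mu(x)$.

The probability that the output begins with $w=w_1\cdots w_k$ is
$$
W_\rho x[w]=\sum_{\substack{i_1<\dots<i_k\\ x_{i_1}\cdots x_{i_k}=w}}\ \prod_{j=1}^k(1-\rho_{w_j})\prod_{\substack{i<i_k\\ i\notin\{i_1,\dots,i_k\}}}\rho_{x_i}. \tag{1}
$$
This series converges uniformly in $x$ and in complex $\rho$ with $\max|\rho_\sigma|\le\kappa<1$. It is therefore jointly continuous, and analytic in $\rho$ on the open unit polydisc.

### C. State Estimates

For $w\in\Delta^*$, let $E(w)$ be the set of states reached by strings that can produce the output $w$. Define two sets of futures:

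- $X_w$ contains the projections of the infinite paths from the faulty states of $E(w)$;
- $Y_w$ contains the projections of the infinite normal paths from the normal states of $E(w)$.

These sets are compact, and only finitely many pairs $(X_w,Y_w)$ occur. König's lemma, applied to the automaton in which letters of $B$ may be skipped, gives
$$
x\in{\downarrow_B}Y_w\iff \mathsf{Pre}(x)\subseteq{\downarrow_B}\mathsf{Pre}(Y_w). \tag{2}
$$
In particular, ${\downarrow_B}Y_w$ is compact.

## III. Diagnosability with Unknown Loss Rates

### A. Motivating Example

**Example 1.** Let $\mathtt a$ be reliable and $\mathtt b$ unreliable. After an initial unobservable event, the plant generates $(\mathtt{ab})^\omega$ if that event was a fault, and $(\mathtt{abb})^\omega$ otherwise.

This plant is not OF-diagnosable, because the normal string can produce the fair output $(\mathtt{ab})^\omega$. The frequency of $\mathtt b$ does not identify the fault either, because the rate is unknown. Nevertheless, if $\mathtt b$ is received with positive frequency and $\mathtt{bb}$ is never received, the normal explanation becomes arbitrarily unlikely.

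### B. $R$-Diagnosability

A diagnoser is a function $D:\Delta^*\to\{0,1\}$. It *raises an alarm* on an output if it takes the value $1$ on some prefix.

**Definition 1.** Let $R$ be a set of rate vectors. The plant is *$R$-diagnosable* if, for every $\alpha>0$, there is one diagnoser such that for all $\rho\in R$:

- **(C1)** on each infinite faulty string, an alarm is raised with probability one;
- **(C2)** on each finite normal string, an alarm is raised with probability at most $\alpha$.

We consider the set $R_{\rm all}$ of all rate vectors, and the boxes
$$R_q=\{\rho:\rho_\sigma\le q_\sigma\text{ for all }\sigma\in\Sigma_{ur}\},\qquad 0<q_\sigma<1.$$

**Remark 1.** An OF-diagnosable plant, with all symbols of $\Delta$ fair, has a diagnoser that gives no false alarms and detects every fault whose outputs are fair [6, Theorem 1]. Random outputs are almost surely fair. Hence OF-diagnosability implies $R_{\rm all}$-diagnosability.

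### C. From Output Laws to Diagnosers

We first show that loss common to two rate vectors can be cancelled. Operations on vectors are coordinatewise.

**Lemma 1.** Suppose that $W_\rho\mu=W_\tau\nu$.

(a) If $0<t_\sigma<2/\max(1-\rho_\sigma,1-\tau_\sigma)$ for all $\sigma$, then for every $w$,
$$W_{1-t(1-\rho)}\mu[w]=W_{1-t(1-\tau)}\nu[w].$$

(b) With $A=\{\sigma:\rho_\sigma>\tau_\sigma\}$ and $B=\{\sigma:\tau_\sigma>\rho_\sigma\}$,
$${\downarrow_A}\mathsf{Pre}(\operatorname{supp}\mu)={\downarrow_B}\mathsf{Pre}(\operatorname{supp}\nu).$$

*Proof.* For $t\in(0,1]^\Delta$, part (a) follows by passing the common output through another channel that keeps $\sigma$ with probability $t_\sigma$. Both sides are analytic on the stated box, so they agree throughout it.

Now take $t=1/\max(1-\rho,1-\tau)$. The two resulting vectors are rate vectors, positive exactly on $A$ and on $B$, respectively. Comparing the prefixes of positive probability gives (b). ∎

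Let $U,V$ be sets of rate vectors. A *test* for $(U,X)$ against $(V,Y)$ is a $[-1,1]$-valued function of finitely many initial output symbols with the following properties. Its mean is at least some $\kappa>0$ under every $W_\rho x$ with $\rho\in U$, $x\in X$. Its mean is at most $0$ under every $W_\tau y$ with $\tau\in V$, $y\in Y$.

**Lemma 2.** Let $X,Y$ be compact. If $W_\rho\mathcal P(X)$ and $W_\tau\mathcal P(Y)$ are disjoint, then a test exists for some neighborhoods $U$ of $\rho$ and $V$ of $\tau$.

*Proof.* If $X$ or $Y$ is empty, use a constant. Otherwise the two sets of laws are convex and weakly compact, so a continuous function separates them with a positive gap. Approximate it uniformly by a function of finitely many symbols. By joint continuity of (1), a gap persists for nearby rates. Shift and scale the function. ∎

**Lemma 3.** Suppose that each $\rho\in R$ has a neighborhood $U$ and a finite cover $V_1,\dots,V_m$ of $R$ such that a test for $(U,X_w)$ against $(V_j,Y_w)$ exists for all $j$ and $w$. Then the plant is $R$-diagnosable.

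*Proof.* Fix $U$ and its cover. Finitely many tests are needed, so they have a common length and a common $\kappa$. Cut the output into blocks of that length. To each block apply the test for $j$ and the preceding output $w$. Let $S^j_n$ be the sum over the first $n$ blocks. Raise an alarm when
$$\min_j S^j_n\ge\sqrt{2n\ln(2n^2/\alpha)}.$$

Fix an infinite plant string, and condition on the losses up to the event that produced the last symbol of $w$. Later losses are independent of this information. The remaining projected string lies in $Y_w$ if the string is normal, and in $X_w$ if the fault has already occurred.

On a normal string with rate in $V_j$, the process $S^j_n$ is thus a supermartingale. Azuma's inequality bounds the alarm probability by $\sum_n\alpha/(2n^2)<\alpha$. On a faulty string with rate in $U$, we have $\liminf S^j_n/n\ge\kappa$ almost surely for every $j$, so an alarm occurs.

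Countably many sets $U$ cover $R$. Run their rules in parallel with levels $\alpha/2,\alpha/4,\dots$. This gives (C1) and the false-alarm bound on infinite normal strings.

Finally, delay every alarm by $|Q|$ output symbols. A normal string with at least $|Q|$ events repeats a state within its last $|Q|$ steps. Removing those steps therefore leaves a prefix of an infinite normal string, and (C2) follows. ∎

**Corollary 1.** Let $R$ be compact. If $W_\rho\mu\ne W_\tau\nu$ for all $w$, all $\rho,\tau\in R$, all $\mu\in\mathcal P(X_w)$ and all $\nu\in\mathcal P(Y_w)$, then the plant is $R$-diagnosable.

*Proof.* For fixed $\rho$, apply Lemma 2 to each $\tau$ and take a finite subcover. Then apply Lemma 3. ∎

## IV. Verification by Masked Pairs

### A. Masked Pairs

**Definition 2.** A faulty state and a normal state in a common estimate $E(w)$ form a *masked pair*, with mask $B\subseteq\Sigma_{ur}$, if the following holds. There are an infinite path from the first state, with projection $x$, and an infinite normal path from the second, with projection $y$, such that erasing **all** letters of $B$ from $y$ gives $x$.

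**Lemma 4.** A plant with a masked pair is not $R_{\rm all}$-diagnosable. If the mask is empty, it is not $R_q$-diagnosable for any $q$.

*Proof.* The two states are reached by a faulty string $s$ and a normal string $s'$ with the same sequence $v$ of reliable events. Fix an admissible $\rho$ that is positive on $\Sigma_{ur}$, and a diagnoser satisfying (C1). Let $O$ be the open set of infinite words $z$ for which $vz$ causes an alarm. With positive probability all unreliable events of $s$ are lost. Hence $W_\rho x(O)=1$.

Let $\tau_n\ge\rho$ agree with $\rho$ outside $B$ and tend to $1$ on $B$. Then $W_{\tau_n}y\to W_\rho x$ weakly, so $W_{\tau_n}y(O)\to1$. The probability that $s'$ produces $v$ is bounded below by some $c>0$ independent of $n$ and of the diagnoser. Thus (C2) fails for $\alpha<c$. If $B=\emptyset$, only the vector $\rho$ was used. ∎

### B. Arbitrary Rates

**Theorem 1.** A plant is $R_{\rm all}$-diagnosable if and only if it has no masked pair.

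*Proof.* Necessity is Lemma 4. Assume that there is no masked pair.

*Claim.* Let $H\subseteq B=\{\sigma:\tau_\sigma>\rho_\sigma\}$. Then $W_\rho\mu\neq W_\tau\nu$ for all $\mu\in\mathcal P(X_w)$ and $\nu\in\mathcal P({\downarrow_H}Y_w)$.

Suppose that equality holds, and let $Z$ be the common set in Lemma 1(b). By (2), $\operatorname{supp}\mu\subseteq{\downarrow_B}Y_w$.

Let $B'\subseteq B$, and suppose that a word of $\operatorname{supp}\mu$ has infinitely many letters outside $B'$. Since $Z$ is closed under deleting letters of $B$, it contains arbitrarily long $B'$-free words. Each comes from $\mathsf{Pre}(\operatorname{supp}\mu)$ by deleting only letters of $A$. By compactness, $\operatorname{supp}\mu$ contains a $B'$-free infinite word.

If this applies with $B'=B$, we obtain a $B$-free word in $X_w\cap{\downarrow_B}Y_w$, and hence a masked pair.

Otherwise every word of $\operatorname{supp}\mu$ eventually uses only letters of $B$. Choose a letter $b$ that occurs infinitely often in one of them, and take $B'=B\setminus\{b\}$. Then $\operatorname{supp}\mu$ contains a word $vb^\omega$. It comes from some $y_0y_1\in Y_w$, where $v\in{\downarrow_B}\{y_0\}$ and $y_1\in B^\omega$ contains infinitely many $b$'s. The states after $v$ and $y_0$ belong to $E(wv)$ and form a pair with mask $B'$. This contradiction proves the claim.

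Now fix $\rho$ and choose $\theta$ with $\max\rho<\theta<1$. For $\tau\in[0,\theta]^{\Sigma_{ur}}$, let $H(\tau)=\{\sigma:\tau_\sigma=\theta\}$. The claim and Lemma 2 give tests against $(V,{\downarrow_{H(\tau)}}Y_w)$ for a neighborhood $V$ of $\tau$. Shrink $V$ so that coordinates below $\theta$ stay below $\theta$. Finitely many such neighborhoods cover $[0,\theta]^{\Sigma_{ur}}$.

Suppose that $\tau'\in R_{\rm all}$ and $\min(\tau',\theta)\in V$. Loss at rate $\tau'$ consists of some loss on $H(\tau)$ followed by loss at rate $\min(\tau',\theta)$. The same tests therefore have nonpositive mean under $W_{\tau'}y$ for all $y\in Y_w$. This gives the finite cover of $R_{\rm all}$ required by Lemma 3. ∎

**Example 2.** Example 1 has no masked pair, so the implication in Remark 1 is strict. In contrast, faulty behavior $\mathtt a^\omega$ and normal behavior $(\mathtt{ab})^\omega$ give a pair with mask $\{\mathtt b\}$.

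**Theorem 2.** Deciding $R_{\rm all}$-diagnosability is coNP-complete. It can be done in time $O(2^{|\Sigma_{ur}|}|Q|^2|\Sigma|)$.

*Proof.* Two states belong to a common estimate exactly when they are reachable in the twin plant synchronized on $\Sigma_r$.

Given $B$, form the product of the faulty and normal parts of $G$. Synchronize on $\Delta\setminus B$, let unobservable events move either copy, and let events of $B$ move only the normal copy. A pair has mask $B$ exactly when it reaches a cycle containing a synchronized move. This gives the time bound and membership in coNP.

For hardness, take a CNF formula with $m$ clauses and $n$ variables. Its literals are unreliable events, and $\#$ is reliable. After an initial unobservable choice, the plant repeats rounds of the form
$$
\text{faulty: }\ l_1\#\cdots l_m\#\,\#^n,\qquad
\text{normal: }\ l_1\#\cdots l_m\#\,l'_1\#\cdots l'_n\#.
$$
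Here $l_j$ is any literal of clause $j$, and $l'_i$ is either literal of variable $i$.

States in a common estimate are reached after equally many $\#$'s, so later rounds are matched position by position. A mask must therefore contain a literal of every variable and omit a literal of every clause. Such a set exists only if the formula is satisfiable. Conversely, the false literals of a satisfying assignment form a mask. ∎

### C. Bounded Rates

**Theorem 3.** Suppose that $|\Sigma_{ur}|\le1$, or that every cycle of $G$ contains a reliable event. Then, for any $q$, the plant is $R_q$-diagnosable if and only if it has no pair with empty mask. This can be checked in time $O(|Q|^2|\Sigma|)$.

*Proof.* By Lemma 4 and Corollary 1, it suffices to show that $W_\rho\mu=W_\tau\nu$ forces the supports of $\mu\in\mathcal P(X_w)$ and $\nu\in\mathcal P(Y_w)$ to meet. Let $Z$ be the common set in Lemma 1(b).

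With at most one unreliable event, $A$ or $B$ is empty, so one support contains the other.

In the second case, the words of $Z$ that end with their $n$-th reliable letter form a finite nonempty set. Take a longest one. It is a subword of a prefix from $\operatorname{supp}\mu$ that belongs to the same set, so it equals that prefix. The same holds for $\nu$. The supports thus share arbitrarily long prefixes, and they meet by compactness. ∎

The additional hypothesis in Theorem 3 cannot be dropped. Define
$$g(z)=z^3-\frac{z^6}{6}+\frac{z^9}{36},\qquad \hat g=\frac{g}{1-g/6}.$$
Direct expansion gives
$$
36\,g(1+\zeta)=31+81\zeta+54\zeta^2+36\zeta^4+90\zeta^5+78\zeta^6+36\zeta^7+9\zeta^8+\zeta^9, \tag{3}
$$
$$
\hat g(z)=6\,\frac{y+y^4}{1-y^4},\qquad y=z^3/6. \tag{4}
$$
Both series have nonnegative coefficients. The exponents in (3) are at most $9$ and differ from $3$. Those in (4) equal $3$ or exceed $9$.

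**Example 3.** Let $\mathtt a$ and $\mathtt b$ both be unreliable. After an initial unobservable choice, the plant generates blocks $\mathtt a^j\mathtt b$. In the faulty mode, $j=3$ or $j\ge10$. In the normal mode, $j\le9$ and $j\ne3$. No pair has empty mask. By Lemma 1(b) and Corollary 1, the plant is $\{\rho\}$-diagnosable for every single $\rho$.

Put $z=3/2$ and $t=g(z)/6=1737/4096$. Choose the faulty block lengths $j$ independently with generating function $\hat g(z\zeta)/\hat g(z)$, and lose only $\mathtt a$, at rate $1/z$. Choose the normal lengths with generating function $V(\zeta)=g(1+(z-1)\zeta)/g(z)$, and lose only $\mathtt b$, at rate $t$. In both cases the output blocks are independent, with generating function
$$\frac{\hat g(1+(z-1)\zeta)}{\hat g(z)}=\frac{(1-t)V(\zeta)}{1-tV(\zeta)}.$$
The output laws coincide. Averaging (C1) and (C2) over the plant strings shows that the plant is not $R_q$-diagnosable for $q_{\mathtt a}=q_{\mathtt b}=2/3$.

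## V. Undecidability for Bounded Rates

**Theorem 4.** It is undecidable whether a given plant is $R_q$-diagnosable for given rational bounds $q$. This holds for plants with five observable events, all unreliable.

We insert headers between the runs of $\mathtt a$ in Example 3. The weights of these headers behave as non-commuting unknowns. Forbidden headers impose linear equations on them, and forbidden pairs of headers force products to vanish. The missing exponent in (3) supplies a unit element.

### A. An Undecidable Problem about Idempotents

Consider a hypergraph with vertices $1,\dots,n$ and edges $I_1,\dots,I_m$. Distinct vertices are *adjacent* if they share an edge. A *realization* in a unital real algebra is a family $e_1,\dots,e_n$ such that
$$\sum_{i\in I_r}e_i=1\quad(1\le r\le m),\qquad e_ie_{i'}=0\quad(i,i'\text{ adjacent}).$$

The *solution group* of a linear system over $\mathbb Z_2$ is generated by an involution $x_v$ for each variable and a central involution $J$. Generators occurring in the same equation commute, and their product is $J^c$, where $c$ is the right-hand side. Slofstra [18] proved that it is undecidable whether $J=1$. The following translation is essentially that of [19].

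**Lemma 5.** From a linear system one can compute a hypergraph and a rational $\gamma\in(0,1]$ such that:

(a) If $J=1$, there is no realization in a nonzero algebra.

(b) If $J\ne1$, there are a realization by orthogonal projections on a real Hilbert space and a unit vector $\xi$ such that, for all $i,i'$, either $e_ie_{i'}=0$ or $\langle e_i\xi,e_{i'}\xi\rangle\ge\gamma$.

*Proof.* Use vertices $(v,\pm)$ for each variable, and $(r,s)$ for each satisfying assignment $s$ of equation $r$, written with signs. The edges are
$$\{(v,+),(v,-)\},\qquad \{(r,s):\text{all }s\},\qquad \{(v,-)\}\cup\{(r,s):s(v)=+\},$$
the last for each $v$ occurring in equation $r$.

In a realization, each edge consists of orthogonal idempotents with sum $1$, and $e_{v,+}-e_{v,-}=\sum_s s(v)e_{r,s}$. Thus $x_v\mapsto e_{v,+}-e_{v,-}$ and $J\mapsto-1$ respect the group relations. This proves (a).

For (b), restrict the left regular representation to the subspace where $J=-1$. Let $\xi$ be the normalized difference of the basis vectors of $1$ and $J$. Use the projections $(1\pm x_v)/2$ and $\prod_v(1+s(v)x_v)/2$. The functional $T\mapsto\langle\xi,T\xi\rangle$ is a faithful trace, so it is positive on every nonzero product of two projections. These values are multiples of $\gamma=4^{-N}$, where $N$ is the number of variables. ∎

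### B. Construction of the Plant

The observable events are $A=\{\mathtt a,\mathtt c,\mathtt d\}$ and $B=\{\mathtt b,\mathtt p\}$. Add a vertex $0$ that belongs to no edge, and put $\ell=m+1$.

For $0\le i\le n$, define $h_i^+,h_i^-\in\mathbb N^\ell$ as follows. Coordinate $r\le m$ is $0$ if $i\in I_r$, and $1$ otherwise. The last coordinate is fixed by the coordinate sums
$$|h_i^-|=2(m+i+1),\qquad |h_i^+|=|h_i^-|+1.$$

Let $n_0=|h_n^+|$. Let $K$ consist of all $k\in\mathbb N^\ell$ with $|k|\le n_0$, except $0$ and the first $m$ unit vectors. Set
$$M=8(n+1)/\gamma^2,\qquad M'=2^{n_0+5}(n+1)M,\qquad L=21+20M'|K|.$$
Define the words
$$[k]=\mathtt c^L\,\mathtt d\mathtt c^{k_1}\cdots\mathtt d\mathtt c^{k_\ell},\qquad C=\{\varepsilon,\mathtt c\}\cup\{[k]:k\in K\}.$$

A *faulty block* is a word $\beta w\mathtt a^j$ with $\beta\in\{\varepsilon,\mathtt b,\mathtt p,\mathtt{bp}\}$, $w\in C$, and $j=3$ or $j\ge10$. We allow $w=\varepsilon$ only when $\beta=\mathtt b$. Let $X$ be the closure of the set of suffixes of infinite concatenations of faulty blocks.

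A *normal block* is a word $\beta v\mathtt a^j$ with $\beta\in\{\mathtt b,\mathtt{bp}\}$, $v\in\{\mathtt c,\mathtt d\}^*$, $|v|\le L+\ell+n_0$, and $j\in\{0,\dots,9\}\setminus\{3\}$. The part of a block before $\mathtt a^j$ is its *header*. Let $Y$ be the set of suffixes of infinite concatenations of normal blocks that obey the following rules.

- **(N1)** The headers $\mathtt b$ and $\mathtt{bc}$ do not occur.
- **(N2)** A header $\mathtt b[k]$ occurs only if $k=0$ or $k$ is some $h_i^\pm$.
- **(N3)** If $i,i'$ are adjacent, consecutive blocks do not have headers $\mathtt b[h_i^\pm]$ and $\mathtt b[h_{i'}^\pm]$, for any signs.

Both $X$ and $Y$ are generated by computable live deterministic automata. The plant starts with an unobservable fault leading to the automaton for $X$, or an unobservable normal event leading to the automaton for $Y$. Since both sets are closed under suffixes, $X_w\subseteq X$ and $Y_w\subseteq Y$ for all $w$.

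We set $q_\sigma=2/5$ on $B$ and $q_\sigma=1/z$ on $A$. The rational number $z>1$ is chosen in the proof of Lemma 7, using only the constants above.

### C. From a Realization to Equal Output Laws

**Lemma 6.** Let $\xi,v_1,\dots,v_k$ have norm at most $1$. Suppose that consecutive vectors in the list $\xi,v_1,\dots,v_k,\xi$ have inner product at least $\gamma>0$. If $T_j=Mv_jv_j^*+R_j$ with $M>0$ and $\|R_j\|\le M\gamma^2/8$, then $\langle\xi,T_1\cdots T_k\xi\rangle>0$.

*Proof.* Suppose that $v$ is within $\gamma/2$ of the vector following $v_j$. Then $\langle v_j,v\rangle\ge\gamma/2$ and $\|v\|\le2$. Hence $T_jv$ is a positive multiple of a vector within $4\|R_j\|/(M\gamma)\le\gamma/2$ of $v_j$. Induct from the right. ∎

**Lemma 7.** If $J\ne1$, there are $\rho,\tau\in R_q$, $\mu\in\mathcal P(X)$ and $\nu\in\mathcal P(Y)$ with $W_\rho\mu=W_\tau\nu$.

*Proof.* We construct one formal series with two nonnegative expansions.

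**Step 1: Operators.** Take the realization in Lemma 5(b). Put $e_0=1-\sum_{i\ge1}e_i$, $\Pi_0=\xi\xi^*$, and $\Pi_i=(e_i\xi)(e_i\xi)^*$ for $i\ge1$. In commuting variables $t=(t_1,\dots,t_\ell)$, define
$$
\sum_k\Theta_kt^k=1+\sum_{i=0}^n\Big((M\Pi_i+e_i)(t-1)^{h_i^+}+M\Pi_i(t-1)^{h_i^-}\Big). \tag{5}
$$
The constant coefficient is $1-\sum_{i\ge0}e_i=0$. For $r\le m$, the coefficient of $t_r$ is $\sum_{i\notin I_r}e_i=0$. Thus only $k\in K$ occur. Also $\|\Theta_k\|\le M'/8$.

Work with formal power series in non-commuting variables $\bar\sigma$, $\sigma\in\Delta$, with operator coefficients. Write $\sigma=1+\bar\sigma$, and define
$$
\Lambda=1-\frac{L}{L-1}\mathtt c+\frac1{L-1}\sum_{k\in K}\Theta_k[k],\qquad
\Gamma=\frac{L}{L-1}\mathtt c+\frac{M'\Pi_0}{L-1}\sum_{k\in K}[k],
$$
$$
T=\frac{\mathtt b\Lambda+\mathtt{bp}\Gamma}{6},\qquad
S=\big\langle\xi,\ \mathtt{bpc}\,g(\mathtt a)\big(1-Tg(\mathtt a)\big)^{-1}\xi\big\rangle.
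$$
When all letters equal $1$, we have $\Lambda=0$ and $\|\Gamma-1\|\le1/20$. Moreover, $g(1)=31/36$ and $\hat g(1)=186/185$. Therefore both $Tg(\mathtt a)$ and $(T-\frac16)\hat g(\mathtt a)$ have constant term of norm below $1$. Their geometric series converge coefficientwise.

**Step 2: The normal expansion.** Expand the geometric series in the variables $\bar{\mathtt a},\bar{\mathtt c},\bar{\mathtt d},\mathtt b,\mathtt p$. By (5),
$$
(L-1)\Lambda=\big(\mathtt c^L\mathtt d^\ell-1-L\bar{\mathtt c}\big)
+\sum_{h=h_i^\pm}T_h\,\mathtt c^L\,\mathtt d\bar{\mathtt c}^{\,h_1}\cdots\mathtt d\bar{\mathtt c}^{\,h_\ell},
$$
where $T_{h_i^+}=M\Pi_i+e_i$ and $T_{h_i^-}=M\Pi_i$. The first bracket has nonnegative coefficients.

Together with (3), this shows that the monomials of $Tg(\mathtt a)$ spell normal blocks obeying (N1) and (N2). Their coefficients are nonnegative combinations of $1$, $\Pi_i$ and $M\Pi_i+e_i$.

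Consider a product of these operators, with identity factors removed. A factor of index $i\ge1$ is unchanged by multiplication by $e_i$ on either side. So the product vanishes if such an $e_i$ is zero, or if consecutive indices $i,i'\ge1$ satisfy $e_ie_{i'}=0$. In particular, violations of (N3) have coefficient zero. In all other cases Lemma 6 applies.

Hence $S$ is a sum of monomials with coefficients $c_N(y)\ge0$. Each monomial spells an admissible concatenation $y$ of normal blocks that begins with $\mathtt{bp}$.

**Step 3: The faulty expansion.** Use the variables $\mathtt a,\mathtt c,\mathtt d,\bar{\mathtt b},\bar{\mathtt p}$. With $T_+=T-\frac16$,
$$g(1-Tg)^{-1}=\hat g(1-T_+\hat g)^{-1},$$
$$6T_+=\bar{\mathtt b}+\frac{1+\bar{\mathtt b}}{L-1}\sum_{k\in K}(M'\Pi_0+\Theta_k)[k]+(1+\bar{\mathtt b})\bar{\mathtt p}\,\Gamma.$$
Apply Lemma 6 with $M'$, $\gamma=1$, and all vectors equal to $\xi$. By (4), $S$ is a sum of monomials with coefficients $c_F(x)\ge0$, each spelling a concatenation $x$ of faulty blocks.

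**Step 4: Probabilities.** Put $z_\sigma=5/2$ on $B$ and $z_\sigma=z$ on $A$. Substitute $\sigma=z_\sigma$. At $z=1$,
$$\|Tg\|\le\frac{25}{4}\cdot\frac{21}{20}\cdot\frac16\cdot\frac{31}{36}<1.$$
The degrees and coefficient norms have computable bounds. We can therefore compute a rational $z>1$ for which $\|Tg\|<1$ in every such realization. The normal expansion then has a finite positive sum $Z$.

Give the finite words the weights
$$c_F(x)\,z^{|x|_A}(3/2)^{|x|_B},\qquad c_N(y)\,(z-1)^{|y|_A}(5/2)^{|y|_B},$$
where $|x|_A$ counts the letters from $A$. Let $\rho$ be $1/z$ on $A$ and $0$ on $B$. Let $\tau$ be $0$ on $A$ and $2/5$ on $B$.

Loss at rate $1/z_\sigma$ splits the weight $z_\sigma$ into $1$ for deletion and $z_\sigma-1$ for delivery. This is the substitution $\sigma=1+\bar\sigma$. Thus, on both sides, the weight of an output $w$ is its coefficient in $S$, in the barred variables, multiplied by $\prod_j(z_{w_j}-1)$.

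Both total weights are consequently $Z$, and the normalized output laws agree. Concatenating independent samples gives $\mu$ on $X$ and $\nu$ on $Y$. Rule (N3) holds at the junctions because each normal sample begins with $\mathtt{bp}$. ∎

### D. From Equal Output Laws to a Realization

**Lemma 8.** If $W_\rho\mu=W_\tau\nu$ for some $\rho,\tau\in R_q$, $\mu\in\mathcal P(X)$ and $\nu\in\mathcal P(Y)$, then the hypergraph has a realization in a nonzero algebra.

*Proof.* **Step 1: A common linear functional.** In Lemma 1(a), put $t_\sigma=1/(1-\tau_\sigma)$ on $B$. This is allowed because $t_\sigma\le5/3$. The right side of the identity now skips only letters of $A$. Runs of these letters are bounded in $Y$, so that side is a polynomial in the remaining $t_\sigma$.

The left side is analytic for $0<t_\sigma<2/(1-\rho_\sigma)$, $\sigma\in A$. We may therefore put $t_\sigma=1/(1-\rho_\sigma)$ on $A$. This gives
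$$\lambda(w):=W_r\mu[w]=W_{r'}\nu[w],$$
where $r$ is supported on $B$ and $r'$ on $A$. Their entries are below $1$ and may be negative. Extend $\lambda$ linearly to the free algebra on $\Delta$, and consider the ideal
$$\mathcal I=\{F:\lambda(w'Fw'')=0\text{ for all words }w',w''\}.$$

Define $\delta_\sigma$ by $(1-\delta_\sigma)(1-r_\sigma)=1$ on $B$ and $(1-\delta_\sigma)(1-r'_\sigma)=1$ on $A$. A *$B$-extension* of a word inserts letters of $B$ between its letters. Let $w^{\uparrow B}$ be the sum over all ways of doing so, with a factor $\delta_\sigma$ for each inserted $\sigma$. Then:

- **(R1)** If no $B$-extension of $w$, including $w$ itself, is a factor of $X$, then $w\in\mathcal I$.
- **(R2)** If $w$ is not a factor of $X$, then $w^{\uparrow B}\in\mathcal I$.

Rule (R1) follows from (1). It shows that three consecutive letters of $B$ vanish modulo $\mathcal I$, so the sum in (R2) is effectively finite.

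For (R2), work modulo such triples and define the substitution
$$\theta_r(\sigma)=(1-r_\sigma)\Big(1-\sum_{\sigma'\in B}r_{\sigma'}\sigma'\Big)^{-1}\sigma.$$
Viewing $\mu$ as its prefix probabilities, (1) says that $\lambda=\mu\circ\theta_r$. Direct substitution shows that $\theta=\theta_{\delta|B}$ is the inverse of $\theta_r$. Thus
$$\lambda(w'\theta(w)w'')=\mu(\theta_r(w')\,w\,\theta_r(w''))=0.$$
Since $\theta(w)$ is an invertible element times $w^{\uparrow B}$, (R2) follows. The same two rules hold for $A$ and $Y$.

**Step 2: Blocks.** By (R1) for $Y$, the following words lie in $\mathcal I$: all $\sigma\mathtt p$ with $\sigma\ne\mathtt b$, the words $\mathtt{ac}$, $\mathtt{ad}$ and $\mathtt a^{10}$, and all sufficiently long words over $A$.

By (R1) for $X$, so do all $\sigma\mathtt b$ with $\sigma\ne\mathtt a$, the word $\mathtt{bpa}$, and the words $\mathtt bw\mathtt a$ and $\mathtt{bp}w\mathtt a$ with $w\in\{\mathtt c,\mathtt d\}^*\setminus C$.

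Consequently every sufficiently long word outside $\mathcal I$ contains a factor $\eta\mathtt a^j\mathtt b$, where $1\le j\le9$ and
$$\eta\in\mathtt bC\ \cup\ \mathtt{bp}(C\setminus\{\varepsilon\}).$$
Let $\mathcal B$ be the algebra generated, without a unit, by these words $\eta\mathtt a^j$, modulo $\{F:F\mathtt b\in\mathcal I\}$. This set is a two-sided ideal because each generator begins with $\mathtt b$.

If $\mathcal B=0$, then $\lambda$ vanishes on all long words. So does $\mu=\lambda\circ\theta$, which is impossible. Hence $\mathcal B\ne0$.

**Step 3: Equations from $X$.** Put $F_\eta=\sum_{j=1}^9(\eta\mathtt a^j)\zeta^j\in\mathcal B[\zeta]$. Apply (R2) to $\eta\mathtt a^j\mathtt b$ for $1\le j\le9$, $j\ne3$.

The only surviving insertions put $\mathtt b$ between two $\mathtt a$'s, or put $\mathtt p$ after the first $\mathtt b$. Treating the headers that contain $\mathtt p$ first, we obtain elements $\Lambda_\eta\in\mathcal B$ with
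$$F_\eta(1-\delta_{\mathtt b}F_{\mathtt b})^{-1}\equiv\Lambda_\eta\zeta^3\pmod{\zeta^{10}}.$$
Let $u=\delta_{\mathtt b}\Lambda_{\mathtt b}$. The case $\eta=\mathtt b$ gives $(1-\delta_{\mathtt b}F_{\mathtt b})^{-1}\equiv1+u\zeta^3$. Therefore
$$F_\eta=\Lambda_\eta(\zeta^3-u\zeta^6+u^2\zeta^9). \tag{6}$$
In particular, the $\Lambda_\eta$ generate $\mathcal B$.

**Step 4: A unit.** For $\beta\in\{\mathtt b,\mathtt{bp}\}$ and $v\in\{\mathtt c,\mathtt d\}^*$, define $N_{\beta v}$ by summing $\Lambda_{\beta w}$ over all embeddings of $v$ as a subword of a word $w\in C$. Each omitted letter $\sigma$ contributes a factor $\delta_\sigma$, and $\Lambda_{\mathtt{bp}}=0$. By (6),
$$(\beta v\mathtt a^j\mathtt b)^{\uparrow A}\equiv N_{\beta v}\,g_j\,\mathtt b,\qquad
g_j=\sum_{i=0}^2\binom{3i+3}{j}\delta_{\mathtt a}^{\,3i+3-j}(-u)^i,$$
where terms with $j>3i+3$ are omitted. For two consecutive blocks, the corresponding expressions multiply.

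Since $j=3$ is forbidden in $Y$, we have $N_{\beta v}g_3=0$ for all $\beta,v$. Downward induction on $|v|$ gives $\Lambda_\eta g_3=0$ for all $\eta$. Write
$$g_3=1-\iota,\qquad \iota=20\delta_{\mathtt a}^3u-84\delta_{\mathtt a}^6u^2.$$
Then $\iota$ is a right unit of $\mathcal B$. In particular $\iota\ne0$, so $\delta_{\mathtt a}\delta_{\mathtt b}\ne0$.

The map $F\mapsto\iota F$ is a homomorphism onto the nonzero algebra $\iota\mathcal B$, whose unit is $\iota$. We work in this algebra from now on. There $g_3=0$, so $u$ is invertible and $u^{-1}$ is a linear combination of $u$ and $u^2$.

We have $g_9=u^2$ and $g_6=-u+84\delta_{\mathtt a}^3u^2$. Hence every header $\eta$ forbidden by (N1) or (N2) satisfies $N_\eta=0$. Every pair $\eta,\eta'$ forbidden by (N3) satisfies
$$N_\eta u^{-1}N_{\eta'}=0. \tag{7}$$

**Step 5: The realization.** Abbreviate $N_k=N_{\mathtt b[k]}$. By its definition,
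$$\sum_{k\in K}\Lambda_{\mathtt b[k]}t^k=\sum_kN_k(t-\delta_{\mathtt c})^k. \tag{8}$$
By (N2), only $k=0$ and $k=h_i^\pm$ occur on the right. In particular, $N_k=0$ when $|k|=1$. The two equations from (N1) are therefore
$$\Lambda_{\mathtt b}+\delta_{\mathtt c}\Lambda_{\mathtt{bc}}+\delta_{\mathtt c}^L\delta_{\mathtt d}^\ell N_0=0,\qquad
\Lambda_{\mathtt{bc}}+L\delta_{\mathtt c}^{L-1}\delta_{\mathtt d}^\ell N_0=0.$$
They give $\Lambda_{\mathtt b}=(L-1)\delta_{\mathtt c}^L\delta_{\mathtt d}^\ell N_0$. Since $\Lambda_{\mathtt b}$ is invertible, $N_0$ is a nonzero scalar multiple of $u$.

Put
$$E_i=\delta_{\mathtt c}^{|h_i^+|}N_{h_i^+}-\delta_{\mathtt c}^{|h_i^-|}N_{h_i^-}.$$
The left side of (8) has no constant term and no term $t_r$ with $r\le m$. Hence
$$\sum_{i=0}^nE_i=N_0,\qquad \sum_{i\notin I_r}E_i=0.$$
The elements $e_i=E_iN_0^{-1}$ thus sum to $1$ on every edge. By (7), $e_ie_{i'}=0$ for adjacent vertices. They form a realization. ∎

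*Proof of Theorem 4.* Compute the plant and $q$ from a linear system.

If $J=1$, Lemmas 5(a) and 8 exclude equal output laws. The plant is $R_q$-diagnosable by Corollary 1.

If $J\ne1$, Lemma 7 gives a common faulty and normal output law. Its alarm probability would be $1$ by (C1) and at most $\alpha$ by (C2). The plant is therefore not $R_q$-diagnosable.

A decision procedure would thus decide whether $J=1$, contrary to [18]. ∎

**Remark 2.** Only the two rate vectors in Lemma 7 are needed to witness non-diagnosability. Hence $R$-diagnosability is also undecidable for a given two-element set $R$. Each constructed plant is nevertheless diagnosable for any single known rate vector, by Lemma 1(b), Corollary 1 and $X\cap Y=\emptyset$.

## VI. Conclusion

We studied diagnosis of a logical plant under independent loss of observations at constant, unknown rates. When the rates may be arbitrarily close to one, masked pairs give an exact criterion that is coNP-complete and strictly weaker than OF-diagnosability. Given upper bounds on the rates, the problem is undecidable with five observable events. A reliable event on every cycle, or the presence of only one unreliable event, restores a quadratic test.

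We have not bounded the detection delay or treated correlated losses. Decidability for bounded rates with two, three or four unreliable events remains open.
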